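# Strong convergence and sharp dimension-free resolvent counts for generalized split variational inclusions with an equilibrium constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We seek a common solution of $s+t$ split monotone inclusions and an equilibrium problem in real Hilbert spaces. We assume that a solution exists and that the bifunction is upper semicontinuous in its first argument, has approximate subgradients that are bounded on bounded sets, and is pseudomonotone with respect to the solutions. We give a self-adaptive algorithm that converges strongly without paramonotonicity, even for countably many inclusions. For finite families it reaches residual $\varepsilon$ at an approximate equilibrium of any prescribed accuracy with $O(s+t+(s+t\|A\|^2)R^2/\varepsilon^2)$ resolvent evaluations, where $A$ is the linear operator and $R$ bounds the initial distance. For $s,t\ge2$, small $\varepsilon$ and a sufficiently fine equilibrium tolerance, no randomized method has a better dimension-free bound, even for paramonotone bifunctions. For $\|A\|\le1$, freely chosen resolvent parameters and an equilibrium tolerance $\delta\in[\varepsilon,R]$, we also find the exact order for deterministic methods and, if $s+t\ge(\delta/\varepsilon)^4$, for randomized methods. These counts exclude evaluations of the bifunction.

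**Keywords:** generalized split variational inclusion; equilibrium problem; paramonotonicity; strong convergence; oracle complexity

**Mathematics Subject Classification:** 47J25, 90C33, 90C60

## 1. Introduction

In what follows, $H_1,H_2$ are real Hilbert spaces, $C\subseteq H_1$ is nonempty, closed and convex, and $A:H_1\to H_2$ is bounded and linear. The mappings $B_i:H_1\to2^{H_1}$ $(i\le s)$ and $D_j:H_2\to2^{H_2}$ $(j\le t)$ are maximal monotone, where $s,t\in\mathbb N\cup\{\infty\}$. We put $N=s+t$.

The split feasibility problem of Censor and Elfving [1] asks for a point of one convex set that $A$ maps into another. Moudafi [2] and Byrne et al. [3] replaced the sets by zero sets of monotone mappings. With several mappings, one obtains the generalized split variational inclusion problem

$$0\in B_i(u^*)\quad(i\le s),\qquad 0\in D_j(Au^*)\quad(j\le t).\tag{1.1}$$

Yang and Zhao [4] treated infinite families by an iteration in which every step involves all the resolvents. For finite families, Chuasuk et al. [5] used a greedy rule: evaluate all $N$ resolvents and keep the largest residual in each family.

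For $f:C\times C\to\mathbb R$, the equilibrium problem [6] is to find $u^*\in C$ with

$$f(u^*,v)\ge0\qquad\forall v\in C.\tag{1.2}$$

Its solution set is denoted by $EP(f)$. Santos and Scheimberg [7] solved it by a projected subgradient method under the conditions

$$f(v,u^*)\le0,\qquad f(v,u^*)=f(u^*,v)=0\ \Rightarrow\ v\in EP(f)\qquad(u^*\in EP(f),\ v\in C).\tag{1.3}$$

These are pseudomonotonicity with respect to the solutions and paramonotonicity. For (1.2) alone, strongly convergent extragradient methods that need no monotonicity are given in [8, 9].

Let $\Gamma$ be the set of common solutions of (1.1) and (1.2). Zhao, Dong and Huang [10] combined the greedy rule, inertia and the step of [7]. Their Theorem 3.1 asserts strong convergence to a point of $\Gamma$ for finite families under (1.3), without a rate. We do not use that theorem; see Remark 3.1.

How many resolvents must be evaluated? Consider first $f=0$, $A=I$ and $N$ convex sets that meet within distance $R$ of the starting point. Nesterov's minimax method [11, Section 2.3] reaches residual $\varepsilon$ with $O(NR/\varepsilon)$ projections. The randomized method of Carmon et al. [12], applied to smoothed distances, needs $N(R/\varepsilon)^{2/3}+\sqrt N R/\varepsilon$ projections up to logarithmic factors; see also [13]. Related lower bounds are in [12, 14], and finite sums of monotone type are studied in [15]. These results suggest that the greedy rule is wasteful, but they do not cover a constraint such as (1.2) under (1.3).

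We show that this constraint changes the answer. Let $\delta$ be the equilibrium tolerance of Definition 2.1. Under assumptions (A1)–(A4) below, we prove the following.

1. A self-adaptive algorithm converges strongly to the point of $\Gamma$ nearest to the starting point. It needs neither paramonotonicity nor finite families. Its iterates have $i$th residual $O(\sqrt{i/Q})$ after $Q$ resolvent evaluations, uniformly in $i$.
2. For $s,t\ge2$, small $\varepsilon$ and $\delta\le\varepsilon/\max\{1,\|A\|\}$, the optimal dimension-free count has order $(s+t\|A\|^2)R^2/\varepsilon^2$. The lower bound holds for randomized methods, convex sets and Lipschitz variational inequalities satisfying (1.3), under any fixed budget for evaluating $f$.
3. For $\|A\|\le1$, $\varepsilon\le\delta\le R$, large $R/\varepsilon$ and freely chosen resolvent parameters, the optimal deterministic count has order $NR^2/(\varepsilon\delta)$. If also $N\ge(\delta/\varepsilon)^4$, the optimal randomized count has order $NR^2/(\varepsilon^{2/3}\delta^{4/3})$.

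At $\delta=R$ the last two orders are familiar from convex optimization. As $\delta$ decreases to $\varepsilon$, the gains from acceleration and from randomization both disappear.

## 2. Preliminaries

We write $P_K$ for the projection onto a nonempty closed convex set $K$, and $J^T_\varrho=(I+\varrho T)^{-1}$. A *constraint* is a pair $(T,L)$, either $(B_i,I)$, of *rank* $i$, or $(D_j,A)$, of rank $j$. Fix $r>0$. The *residual* of $(T,L)$ at $x$ is $\|Lx-J_r^TLx\|$.

**Definition 2.1.** A point $x\in H_1$ is a *$\delta$-equilibrium* if there are finitely many $y_l\in C$ with $\|y_l-x\|\le\delta$, and weights $\gamma_l\ge0$ with sum $1$, such that

$$\sum_l\gamma_lf(y_l,v)\ge-\delta(\|v-x\|+\delta)\qquad\forall v\in C.$$

It is an *$(\varepsilon,\delta)$-solution* if, in addition, all its residuals are at most $\varepsilon$.

This notion is modelled on Goldstein's approximate stationarity [16].

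**Lemma 2.1.** [17] Let $T$ be maximal monotone and $\varrho>0$. Then $J^T_\varrho$ and $I-J^T_\varrho$ are everywhere defined and nonexpansive, $\operatorname{Fix}J^T_\varrho=T^{-1}(0)$, and $(y-J^T_\varrho y)/\varrho\in T(J^T_\varrho y)$. If $y_n\rightharpoonup y$ and $y_n-J^T_\varrho y_n\to0$, then $0\in T(y)$.

The next lemma is a form of the transportation formula of [18].

**Lemma 2.2.** Let $T$ be maximal monotone, let $g_k\in T(q_k)$ for $k=1,\dots,M$, and let $\bar q$ be the mean of the $q_k$. If $r\|g_k\|\le\beta$ and $\|q_k-\bar q\|\le\omega$ for all $k$, then $\|\bar q-J^T_r\bar q\|\le\beta+\sqrt{\beta\omega}$.

**Proof.** Put $e=\bar q-J_r^T\bar q$. Monotonicity gives $\langle e-rg_k,\bar q-e-q_k\rangle\ge0$. Averaging over $k$ yields $\|e\|^2\le\beta\|e\|+\beta\omega$, which implies the claim. ∎

**Lemma 2.3.** (1) If $x$ is a $\delta$-equilibrium and $\|x'-x\|\le\delta'$, then $x'$ is a $(\delta+\delta')$-equilibrium.

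(2) Let $f(u,v)=\langle F(u),v-u\rangle$, where $F$ is $2$-Lipschitz. If $x$ is a $\delta$-equilibrium and $C$ contains the closed ball of radius $2\delta$ about $x$, then $\|F(x)\|\le9\delta$.

**Proof.** Part (1) follows from the triangle inequality. For (2), assume $F(x)\ne0$ and take $v=x-2\delta F(x)/\|F(x)\|$. Since $\|v-y_l\|\le3\delta$,

$$f(y_l,v)\le\langle F(x),v-y_l\rangle+6\delta^2\le-\delta\|F(x)\|+6\delta^2.$$

The weighted mean of the left side is at least $-3\delta^2$. ∎

## 3. Main results

We work under the following conditions.

**(A1)** $H_1,H_2,C$ and $A$ are as in Section 1.

**(A2)** The $B_i$ and $D_j$ are maximal monotone, and $s,t\in\mathbb N\cup\{\infty\}$.

**(A3)** The bifunction satisfies:

- **(B1)** $f(u,u)=0$, and $f(\cdot,v)$ is norm upper semicontinuous, for $u,v\in C$.
- **(B2)** For each $\lambda>0$, a selection of
$$\partial_2^\lambda f(u,u)=\{\eta:\langle\eta,v-u\rangle\le f(u,v)+\lambda\ \ \forall v\in C\},\qquad u\in C,$$
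is available that is bounded on bounded sets.
- **(B3)** $f(u,z)\le0$ for $u\in C$ and $z\in\Gamma$.

**(A4)** $\Gamma\ne\emptyset$.

These conditions follow from those of [10]. Fix $u_0\in H_1$ and a positive $R\ge\operatorname{dist}(u_0,\Gamma)$. The algorithms do not use $R$.

Each algorithm maintains a closed convex set $K$, the point $p=P_Ku_0$ and the number $\tau=\|p-u_0\|^2$. Initially $K=H_1$. To *cut* with a half-space $\Pi$ means to replace $K$ by

$$K\cap\Pi\quad\text{(full memory)}\qquad\text{or}\qquad\{x:\langle x-p,u_0-p\rangle\le0\}\cap\Pi\quad\text{(short memory)},$$

and then to update $p$ and $\tau$. The first rule is the shrinking projection of [19]. The second is Haugazeau's rule, for which $p$ has a closed formula [17].

One resolvent evaluation $q=J_\varrho^Ty$ for a constraint $(T,L)$ provides the set

$$\Pi=\{x:\langle b,Lx-q\rangle\le0\},\qquad b=y-q.\tag{3.1}$$

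It contains $\Gamma$ by monotonicity, so it is a half-space or all of $H_1$. If $y=Lp$ and $b\ne0$, then $p\notin\Pi$. In that case $L^*b\ne0$ and

$$\operatorname{dist}(p,\Pi)=\frac{\|b\|^2}{\|L^*b\|}\ge\frac{\|b\|}{\|L\|}.\tag{3.2}$$

The equilibrium problem is handled by projected subgradient steps, as in [7].

**Procedure E($\delta$).** Put $\lambda=\delta^2/4$ and start a *sweep* at $y_1=P_Cp$. For $l=1,2,\dots$, perform the first applicable action.

(a) If $\|y_l-p\|>\delta$, cut with $\{x:\|y_l-x\|^2\le\|p-x\|^2+3\lambda\}$ and start a new sweep.

(b) If $\sum_{j<l}\gamma_j=1$, stop.

(c) Take the selected $\eta_l\in\partial_2^\lambda f(y_l,y_l)$ and, with $\lambda/0=\infty$, set

$$\gamma_l=\min\Big\{1-\sum_{j<l}\gamma_j,\ \frac{\lambda}{\|\eta_l\|^2}\Big\},\qquad y_{l+1}=P_C(y_l-\gamma_l\eta_l).$$

Our main algorithm replaces the most violated constraint by the first one whose violation is large relative to the cost of reaching it.

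**Algorithm 3.1.** Choose positive sequences $\varepsilon_n\downarrow0$ and $\delta_n\to0$, and positive integers $m_n\to\infty$. Stage $n=1,2,\dots$ runs as follows.

**Step 1.** Run E($\delta_n$).

**Step 2.** Examine the constraints of rank at most $m_n$ in the order $B_1,D_1,B_2,D_2,\dots$. For each, form (3.1) with $y=Lp$ and $\varrho=r$. As soon as a constraint of rank $i$ gives $\operatorname{dist}(p,\Pi)>\varepsilon_n\sqrt i$, cut with $\Pi$ and return to Step 1.

**Step 3.** If the pass ends without a cut, set $u_n=p$.

The next two algorithms exploit a coarser equilibrium tolerance. Both assume $N<\infty$ and $\|A\|\le1$, use full memory, and take $0<\varepsilon_n\le\delta_n\to0$. In stage $n$, put $\ell=\delta_n/2$. The stage repeats *attempts* until one is completed. Each attempt is preceded by E($\ell$). It is abandoned as soon as $\tau$ has grown by more than $\ell^2$ during the attempt. All cuts are retained.

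**Algorithm 3.2 (deterministic attempt).** Put $M=\lceil7\ell/\varepsilon_n\rceil$, $\varrho=rM^2$ and $p_0=p$. Each constraint has its own vectors $e_k,q_k$, with $e_0=0$.

**Step 1.** For $k=1,\dots,M$, compute $q_k=J_\varrho^T(Lp_{k-1}+e_{k-1})$ for every constraint and cut with all $N$ sets (3.1). Call the resulting point $p_k$, and set $e_k=e_{k-1}+Lp_k-q_k$.

**Step 2.** Set $u_n=(p_1+\dots+p_M)/M$.

**Algorithm 3.3 (randomized attempt).** Put $M=\lceil(4\ell/\varepsilon_n)^{2/3}\rceil$, $\varrho=rM^{3/2}$, $\theta=\ell M^{-3/2}$ and $W=\emptyset$. Call $(T,L)$ *violated* at $x$ if $\|Lx-J^T_\varrho Lx\|>\theta$.

**Step 1.** Test at $p$ the constraints in $W$ and $m=\lceil M\sqrt N\rceil$ independent uniformly chosen constraints. If one is violated, cut with its set (3.1) and repeat Step 1.

**Step 2.** Record $p$, test all constraints at $p$, and add the violated ones to $W$. Return to Step 1 until $2M+1$ points $x_1,\dots,x_{2M+1}$ have been recorded.

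**Step 3.** Choose $M$ indices $k\le2M$ with the smallest values of $\|x_{k+1}-x_k\|$. Let $u_n$ be the mean of the corresponding $x_k$.

The corrections $e_k$ resemble those of Dykstra's method [20]. Sampling with a working set $W$ is Clarkson's idea [21].

The convergence analysis rests on three lemmas.

**Lemma 3.1.** Suppose every cut uses a set containing $\Gamma$. Then $\Gamma\subseteq K$ and

$$\|p-z\|^2\le\|z-u_0\|^2-\tau\qquad(z\in\Gamma).\tag{3.3}$$

In particular, $\tau\le R^2$. A cut with $\Pi$ that changes $(p,\tau)$ into $(p',\tau')$ satisfies

$$\tau'-\tau\ge\|p'-p\|^2\ge\operatorname{dist}(p,\Pi)^2.\tag{3.4}$$

With full memory, the first inequality in (3.4) holds for any earlier and later states.

**Proof.** The projection inequality gives $K\subseteq\{x:\langle x-p,u_0-p\rangle\le0\}$. Hence both rules preserve $\Gamma\subseteq K$. Every $x$ in this half-space satisfies $\|x-u_0\|^2\ge\tau+\|x-p\|^2$. Take $x=z$ and $x=p'$. With full memory, every later point also lies in $K$. ∎

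**Lemma 3.2.** The cuts of E($\delta$) contain $\Gamma$. The procedure terminates, and its final $p$ is a $\delta$-equilibrium. Each of its cuts raises $\tau$ by more than $\delta^2/64$. A sweep whose subgradients have norm at most $G$ uses at most $1+4G^2/\delta^2$ of them.

**Proof.** For $v\in C$, nonexpansiveness of $P_C$ and $\gamma_j\|\eta_j\|^2\le\lambda$ give

$$\|y_{j+1}-v\|^2\le\|y_j-v\|^2+2\gamma_jf(y_j,v)+3\gamma_j\lambda.$$

Therefore

$$\|y_l-v\|^2\le\|p-v\|^2+2\sum_{j<l}\gamma_jf(y_j,v)+3\lambda.\tag{3.5}$$

By (B3), the half-space in (a) contains $\Gamma$. Its distance from $p$ is

$$\frac{\|y_l-p\|^2-3\lambda}{2\|y_l-p\|}>\frac\delta8.$$

Lemma 3.1 now shows that there are finitely many sweeps.

Within a sweep, subgradients are taken within distance $\delta$ of $p$, so (B2) bounds them by some $G$. Every step except possibly the last has $\gamma_j\ge\lambda/G^2$, which bounds the length of the sweep.

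Finally, in case (b) we have $\|y_l-v\|^2-\|p-v\|^2\ge-2\delta\|p-v\|$. Then (3.5) gives $\sum_j\gamma_jf(y_j,v)\ge-\delta\|p-v\|-3\delta^2/8$. ∎

**Lemma 3.3.** Let $z_n$ be values of $p$ taken in chronological order, with $\|u_n-z_n\|\to0$. Suppose that $u_n$ is a $\delta_n$-equilibrium, $\delta_n\to0$, and the residual of each constraint at $u_n$ tends to $0$. With short memory, suppose also that each $f(\cdot,v)$ is sequentially weakly upper semicontinuous. Then $u_n$ converges strongly to the unique point of $\Gamma$ nearest to $u_0$.

**Proof.** The numbers $\|z_n-u_0\|^2$ are nondecreasing, with a limit $\tau_\infty\le R^2$. Let $\bar u$ be a weak cluster point of $(z_n)$, and hence of $(u_n)$. With full memory, $(z_n)$ is Cauchy by Lemma 3.1, so $u_n\to\bar u$ in norm.

By Lemma 2.1, $\bar u$ solves (1.1). Fix $v\in C$. Definition 2.1 provides $w_n\in C$ with

$$\|w_n-u_n\|\le\delta_n,\qquad f(w_n,v)\ge-\delta_n(\|v-u_n\|+\delta_n).$$

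Thus $\bar u\in C$, and the relevant upper semicontinuity gives $f(\bar u,v)\ge0$. Hence $\bar u\in\Gamma$.

Weak lower semicontinuity of the norm gives $\|\bar u-u_0\|^2\le\tau_\infty$. So (3.3), with $z=\bar u$, shows that $z_n\to\bar u$. Passing to the limit in (3.3) gives $\|\bar u-z\|^2\le\|z-u_0\|^2-\|\bar u-u_0\|^2$ for all $z\in\Gamma$. This identifies $\bar u$ as the unique nearest point. ∎

**Theorem 3.1.** Assume (A1)–(A4). Use full memory, or use short memory and assume that each $f(\cdot,v)$ is sequentially weakly upper semicontinuous. Then every stage of Algorithm 3.1 is finite, and $u_n$ converges strongly to the point of $\Gamma$ nearest to $u_0$. Moreover, $u_n$ is a $\delta_n$-equilibrium, and for ranks $i,j\le m_n$,

$$\|u_n-J_r^{B_i}u_n\|\le\varepsilon_n\sqrt i,\qquad\|Au_n-J_r^{D_j}Au_n\|\le\|A\|\varepsilon_n\sqrt j.\tag{3.6}$$

The number of resolvent evaluations in stages $1,\dots,n$ is at most

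$$\frac{2R^2}{\varepsilon_n^2}+\sum_{k=1}^n\big(\min\{s,m_k\}+\min\{t,m_k\}\big).\tag{3.7}$$

**Proof. Step 1. The count.** Suppose a pass in stage $k\le n$ is interrupted at rank $i$. It has used at most $2i$ evaluations, and by (3.4) it raises $\tau$ by more than $i\varepsilon_k^2\ge i\varepsilon_n^2$. Since $\tau\le R^2$, all interrupted passes together cost at most $2R^2/\varepsilon_n^2$. With Lemma 3.2, this shows that every stage ends. Each stage has exactly one uninterrupted pass, which gives (3.7).

**Step 2. Accuracy.** The point $p$ does not change after the last call of E($\delta_n$) in stage $n$. Hence $u_n$ is a $\delta_n$-equilibrium. The last pass and (3.2) give (3.6).

**Step 3. Convergence.** Since $m_n\to\infty$ and $\varepsilon_n\to0$, Lemma 3.3 applies with $z_n=u_n$. ∎

**Theorem 3.2.** Assume (A1)–(A4), $N<\infty$ and $\|A\|\le1$. For Algorithm 3.2, and for every realization of Algorithm 3.3, $u_n$ is an $(\varepsilon_n,\delta_n)$-solution and converges strongly to the point of $\Gamma$ nearest to $u_0$. Consider a stage with tolerances $\varepsilon\le\delta\le R$.

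(i) Algorithm 3.2 uses at most $25NR^2/(\varepsilon\delta)$ resolvent evaluations.

(ii) If $N\ge(\delta/\varepsilon)^4$, Algorithm 3.3 uses at most $cNR^2/(\varepsilon^{2/3}\delta^{4/3})$ in expectation, where $c$ is an absolute constant.

**Proof. Step 1. Common facts.** Each abandoned attempt raises $\tau$ by more than $\ell^2$. So a stage has at most $1+4R^2/\delta^2$ attempts, and at most $5R^2/\delta^2$ if $\delta\le R$.

In a completed attempt, Lemma 3.1 shows that any two values of $p$ are within distance $\ell$. It also shows that the squared increments along any chronological list of these values sum to at most $\ell^2$. The attempt starts at an $\ell$-equilibrium, so its output is a $\delta$-equilibrium by Lemma 2.3(1).

**Step 2. Algorithm 3.2.** Fix a constraint and put $b_k=Lp_{k-1}+e_{k-1}-q_k$. Then $e_k=b_k+L(p_k-p_{k-1})$. Since $p_k$ satisfies the cut (3.1),

$$\langle b_k,L(p_k-p_{k-1})\rangle\le\langle b_k,e_{k-1}-b_k\rangle.$$

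Consequently,

$$\|e_k\|^2\le2\langle b_k,e_{k-1}\rangle-\|b_k\|^2+\|p_k-p_{k-1}\|^2\le\|e_{k-1}\|^2+\|p_k-p_{k-1}\|^2.$$

In a completed attempt, therefore, $\|e_k\|\le\ell$ and $\|b_k\|\le2\ell$.

The points $q_k=Lp_k+e_{k-1}-e_k$ have diameter at most $5\ell$, and their mean satisfies $Lu_n-\bar q=e_M/M$. Also $b_k/\varrho\in T(q_k)$. Apply Lemma 2.2 with $\beta=2\ell/M^2$ and $\omega=5\ell$. Since $I-J_r^T$ is nonexpansive, the residual at $u_n$ is at most

$$\frac\ell M+\frac{2\ell}{M^2}+\frac{\sqrt{10}\,\ell}M\le\frac{7\ell}M\le\varepsilon.$$

An attempt costs at most $NM\le5N\delta/\varepsilon$ evaluations. This proves (i).

**Step 3. Accuracy of Algorithm 3.3.** A constraint violated at $x_k$ enters $W$, so it is not violated at any later recorded point. Every chosen index satisfies $\|x_{k+1}-x_k\|\le\ell/\sqrt M$.

Fix a constraint. For a chosen $k$, put $x_k'=x_{k+1}$ if the constraint is violated at $x_k$, and $x'_k=x_k$ otherwise. At most one point is replaced, so the mean moves by at most $\theta$.

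The points $q_k=J^T_\varrho Lx_k'$ satisfy $\|Lx'_k-q_k\|\le\theta$ and have diameter at most $\ell$. Hence $\|Lu_n-\bar q\|\le2\theta$. Lemma 2.2 applies with $\beta=r\theta/\varrho=\theta^2/\ell\le\theta$ and $\omega=\ell$. The residual at $u_n$ is thus at most $4\theta\le\varepsilon$.

**Step 4. Cost of Algorithm 3.3.** We have $2\le M\le3(\delta/\varepsilon)^{2/3}$. By (3.2), each cut raises $\tau$ by more than $\ell^2/M^3$. An attempt therefore draws at most $M^3+2M+1\le2M^3$ batches of samples.

Suppose $v$ constraints are violated at the current point when a batch is drawn. The conditional probability that the batch misses all of them is at most $e^{-vm/N}$. Put $v_0=2\sqrt N$. Batches with $v\le v_0$ lead to at most $(2M+1)v_0$ additions to $W$ in total. For $v>v_0\ge N/m$, the expected number of additions is at most

$$ve^{-vm/N}\le v_0e^{-2M}\le\frac{v_0}{2M^3}.$$

So the final size of $W$ has expectation at most $(2M+2)v_0\le6M\sqrt N$. Conditionally on the past, the expected cost of an attempt is at most

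$$(2M+1)N+2M^3(m+6M\sqrt N)\le3MN+16M^4\sqrt N.$$

If $N\ge(\delta/\varepsilon)^4$, then $M^3\le27\sqrt N$, and this cost is at most $435MN$. Step 1 now gives (ii).

**Step 5. Convergence.** Apply Lemma 3.3, with $z_n$ the starting point of the completed attempt of stage $n$. ∎

We turn to lower bounds. A *method* knows the spaces and $C,A,u_0,R$. It may evaluate any resolvent, at any point and with any parameter. It may also *call* $f$ at $u\in C$, receiving the whole function $f(u,\cdot)$. Its queries and output are arbitrary measurable functions of the previous answers and, if it is randomized, of an independent seed.

Hiding the links of a chain among many components is the technique of [12, 14]. The new ingredient is a bifunction that rules out slowly decreasing coordinate profiles without disclosing the chain, and still satisfies (1.3).

**Theorem 3.3.** Let $N\ge2$ and $S\ge1$ be integers, and let $0<\varepsilon\le\delta\le R$. Put

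$$a=36\,\varepsilon^{1/3}\delta^{2/3}\ \text{ for randomized methods},\qquad a=36\sqrt{\varepsilon\delta}\ \text{ for deterministic methods},$$

and assume $R\ge2a$. There is a family of finite-dimensional problems satisfying (A1)–(A4), with $A=I$, $u_0=0$ and $\operatorname{dist}(0,\Gamma)\le R$, that has the following properties.

(i) The $N$ mappings are normal cones of closed convex sets. The bifunction is $f(u,v)=\langle F(u),v-u\rangle$, where $F$ is $2$-Lipschitz and $\|F(u)\|\le R$. It satisfies (1.3).

(ii) Every method of the given type that makes at most $S$ calls to $f$ and at most $NR^2/(36a^2)$ resolvent evaluations fails, on some member of the family, to return an $(\varepsilon,\delta)$-solution. A randomized method fails with probability greater than $1/3$.

**Proof. Step 1. Construction.** Put

$$\Lambda=\lfloor R^2/a^2\rfloor-1\ge\frac{R^2}{2a^2},\qquad h=\lfloor N/2\rfloor\ge\frac N3.$$

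The permitted number $Q$ of resolvent evaluations satisfies $Q\le h\Lambda/6$. Choose $\theta>0$, and then an integer $d>\Lambda$, such that

$$2\theta\sqrt\Lambda\le\varepsilon,\qquad\frac{2^{S+1}\theta}a<\frac1{12},\qquad\frac{16(Q+S+1)\Lambda R^2}{\theta^2(d-\Lambda)}<\frac1{12}.\tag{3.8}$$

Let $H_1=H_2=\mathbb R\times\mathbb R^d$, with points $u=(\xi,x)$, and let $C$ be the closed ball of radius $4R$ about $0$. A problem is specified by:

- a number $\xi^*\in[0,a]$;
- distinct labels $\pi_1,\dots,\pi_\Lambda\in\{1,\dots,d\}$;
- nonempty sets $\Sigma_k\subseteq I_k$ for $k\le\Lambda$, where $I_k=\{1,\dots,h\}$ for odd $k$ and $I_k=\{h+1,\dots,2h\}$ for even $k$.

Write $x_{[k]}=x_{\pi_k}$ and $x_{[0]}=a$. *Link* $k$ is the inequality $x_{[k]}\ge x_{[k-1]}-2\theta$. For $i\le N$, let $C_i$ consist of the points of norm at most $R$ that satisfy every link $k$ with $i\in\Sigma_k$. The $i$th mapping is the normal cone of $C_i$, so all its resolvents equal $P_{C_i}$.

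Put $g(\xi)=(\theta-|\xi-\xi^*|)_+/\sqrt\Lambda$. Define the $\xi$-coordinate and the labelled coordinates of $F$ by

$$F_\xi(u)=\max\{-\theta,\min\{\theta,\xi-\xi^*\}\},\qquad F_{[k]}(u)=-\min\{(a-x_{[k]})_+,\ (x_{[k]}-\theta)_++g(\xi)\}.$$

All other coordinates of $F$ are zero.

**Step 2. Proof of (i).** Each of these $\Lambda+1$ coordinates has modulus at most $a$, so $\|F(u)\|\le R$. Moreover,

$$\|F(u)-F(u')\|^2\le|\xi-\xi'|^2+(\|x-x'\|+|\xi-\xi'|)^2\le3\|u-u'\|^2.$$

Let $Z=\{u\in C:\xi=\xi^*,\ x_{[k]}\ge a\text{ for all }k\}$. The point with $\xi=\xi^*$, all $x_{[k]}=a$ and all other coordinates zero has norm at most $R$. It belongs to $Z$ and to every $C_i$.

For $z\in Z$ and $u\in C$, every coordinate contributes a nonnegative term to $\langle F(u),u-z\rangle$. If the sum vanishes, then $\xi=\xi^*$. Hence $g(\xi)>0$, which forces $x_{[k]}\ge a$ for all $k$. Thus $f(u,z)\le0$, with equality only for $u\in Z$. Since $F=0$ on $Z$, we obtain $EP(f)=Z$ and (1.3). Condition (B1) is clear, and (B2) holds with the selection $F$.

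**Step 3. A simulated run.** Fix the seed of the method. Choose $\xi^*$ and the list of labels uniformly and independently. We answer queries using a counter $\nu$, initially $0$, and only the labels $\pi_1,\dots,\pi_\nu$.

- On a query to $P_{C_i}$, first increase $\nu$ by one if $\nu<\Lambda$ and $i\in\Sigma_{\nu+1}$. Then return the projection onto the set obtained from $C_i$ by omitting all links $k>\nu$.
- On a call to $f$, use the formula for $F$ with three changes: $F_\xi=\theta\operatorname{sign}(\xi-\xi^*)$, where $\operatorname{sign}0=1$; $g=0$; and $F_{[k]}=0$ for $k>\nu$.

Against a randomized method, let the $\Sigma_k$ be uniform singletons in $I_k$, independent of each other and of all other choices. Fix the labels and $\xi^*$. The set of projection queries at which $\nu$ increases then determines the run. If $\nu$ reaches $\Lambda$, this set also determines every $\Sigma_k$. Therefore

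$$\Pr(\nu\text{ reaches }\Lambda)\le\binom Q\Lambda h^{-\Lambda}\le(e/6)^\Lambda<\frac12.\tag{3.9}$$

Against a deterministic method, obtain $\Sigma_k$ from $I_k$ by deleting the indices of the first $\lfloor h/2\rfloor$ projection queries made while $\nu=k-1$, or of all such queries if there are fewer. Then $|\Sigma_k|\ge h/2$. Each increase of $\nu$ takes more than $h/2$ queries, so $\nu$ never reaches $\Lambda$.

**Step 4. The simulation is usually exact.** Call a point *monitored* if it is an answer to a projection query, the argument of a call to $f$, or an output lying in $C$. Call the run *exceptional* if either of the following occurs:

- a monitored point has $|x_{[k]}|>\theta$ for some $k$ exceeding the current $\nu$;
- a call to $f$ has $|\xi-\xi^*|\le\theta$.

A monitored point has at most $16R^2/\theta^2$ coordinates of modulus greater than $\theta$. Given $\xi^*$, the history and the labels used so far, each unused label is uniform on at least $d-\Lambda$ values. By (3.8), the first event has probability less than $1/12$.

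Given the other random choices, the run depends on $\xi^*$ only through at most $S$ signs. So there are fewer than $2^S$ possible arguments of calls to $f$. By (3.8), the second event also has probability less than $1/12$.

In a nonexceptional run, the answers about $f$ are correct by the definition of $F$. Now consider a query to $P_{C_i}$. Consecutive sets $\Sigma_k$ are disjoint, so after the counter is updated, every omitted link of $C_i$ has $k\ge\nu+2$. Both coordinates of such a link have modulus at most $\theta$ at the returned point. That point therefore lies in $C_i$ and is the true projection.

It follows that the true run agrees with the simulation, is nonexceptional and ends with $\nu<\Lambda$, with probability greater than $1/3$ in the randomized case. In the deterministic case this happens for at least one choice of the data.

**Step 5. Such a run fails.** Suppose its output $u=(\xi,x)$ is an $(\varepsilon,\delta)$-solution. Then $\|u\|\le R+\varepsilon$, so $u$ is monitored and $x_{[\Lambda]}\le\theta$. Lemma 2.3(2) gives $\|F(u)\|\le9\delta$.

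Put $c_k=(x_{[k-1]}-x_{[k]})_+$. The links of a single $C_i$ have orthogonal normals, so

$$\frac12\sum_{k:\,i\in\Sigma_k}(c_k-2\theta)_+^2\le\operatorname{dist}(u,C_i)^2\le\varepsilon^2.\tag{3.10}$$

Let $w$ be the number of indices $k$ with $x_{[k]}\in[a/4,3a/4]$. The sequence $x_{[k]}$ starts at $a$ and ends below $a/4$. Consider its first term below $a/4$ and the last preceding term above $3a/4$. Between them, at most $w+1$ of the $c_k$ have a sum exceeding $a/2$. Also, since $\theta\le\varepsilon\le a/36$, each of the $w$ indices has $|F_{[k]}(u)|\ge a/5$.

In the randomized case, (3.10) gives $c_k\le4\varepsilon$. Hence $w\ge a/(8\varepsilon)-1\ge a/(16\varepsilon)$, and

$$\|F(u)\|\ge\frac{a^{3/2}}{20\sqrt\varepsilon}=\frac{216}{20}\delta>9\delta.$$

In the deterministic case, sum (3.10) over $i\le2h$ and use $|\Sigma_k|\ge h/2$. This gives $\sum_k(c_k-2\theta)_+^2\le8\varepsilon^2$, so $\sum_kc_k^2\le16\varepsilon^2$ by (3.8). The Cauchy–Schwarz inequality yields $w\ge a^2/(64\varepsilon^2)-1\ge a^2/(100\varepsilon^2)$. Thus

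$$\|F(u)\|\ge\frac{a^2}{50\varepsilon}=\frac{1296}{50}\delta>9\delta.$$

Both cases contradict $\|F(u)\|\le9\delta$. For a randomized method, averaging over the seed gives one fixed problem with failure probability greater than $1/3$. ∎

We record two consequences.

**Corollary 3.1.** In Theorem 3.1, take $\varepsilon_n=\varepsilon_02^{-n}$ with any $\varepsilon_0>0$, and $m_n=4^n$. Then $u_n$ is computed with at most $(3+2R^2/\varepsilon_0^2)4^n$ resolvent evaluations. For every $i$, each constraint $(T,L)$ of rank $i$ has residual at most

$$\|L\|\max\{\varepsilon_0,R\}\sqrt{i/4^n}.$$

**Proof.** Use (3.7), and use (3.6) for $i\le4^n$. For $i>4^n$, let $\bar u$ be the limit. Lemma 2.1 and (3.3) bound the residual by $\|L\|\|u_n-\bar u\|\le\|L\|R$. ∎

By the *optimal count* we mean the least worst-case number of resolvent evaluations needed for an $(\varepsilon,\delta)$-solution, over problems of all dimensions that satisfy (A1)–(A4) and $\operatorname{dist}(u_0,\Gamma)\le R$. Randomized methods must succeed with probability at least $2/3$. The number of calls to $f$ may be bounded by any function of $s,t,\|A\|,R,\varepsilon,\delta$ and the subgradient bounds in (B2). Our algorithms have such a bound by Lemma 3.2.

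**Corollary 3.2.** For finite families, the following hold up to absolute constant factors.

(i) Let $s,t\ge2$, $\kappa=\|A\|>0$, $\delta\le\varepsilon/\max\{1,\kappa\}$ and $R\ge72\varepsilon/\min\{1,\kappa\}$. The deterministic and randomized optimal counts are both $(s+t\kappa^2)R^2/\varepsilon^2$.

(ii) Over problems with $\|A\|\le1$, let $\varepsilon\le\delta\le R$ and $R\ge72^3\varepsilon$. The deterministic optimal count is $NR^2/(\varepsilon\delta)$. If $N\ge(\delta/\varepsilon)^4$, the randomized optimal count is $NR^2/(\varepsilon^{2/3}\delta^{4/3})$.

The orders are unchanged if (1.3) is imposed.

**Proof.** For (i), run the first stage of Algorithm 3.1 with $m_1=\max\{s,t\}$, $\delta_1=\delta$ and $\varepsilon_1=\varepsilon/\sqrt{\max\{s,t\kappa^2\}}$. By (3.7), it costs at most $s+t+2\max\{s,t\kappa^2\}R^2/\varepsilon^2$.

For the lower bound, take $A=\kappa I$ and apply Theorem 3.3 twice. First use $s$ sets and tolerances $(\varepsilon,\varepsilon)$, with $B_i$ the normal cone of $C_i$ and all $D_j=0$. Then use $t$ sets and tolerances $(\varepsilon/\kappa,\varepsilon/\kappa)$, with $D_j$ the normal cone of $\kappa C_j$ and all $B_i=0$. The larger of the two bounds has the stated order.

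In (ii), the hypotheses imply $R\ge2a$. Combine Theorems 3.2 and 3.3, using Markov's inequality for Algorithm 3.3. ∎

**Remark 3.1.** (i) In [10], the passage from (3.30) to (3.31) discards the term $\langle w_{n_k}-\bar u,P_\Gamma u_{n_k}-u_{n_k}\rangle$. Its first factor is known only to converge weakly to zero, and its second only to be bounded, so we could not verify this step. Our Theorem 3.1 obtains strong convergence under weaker assumptions for a different algorithm, which has no inertial term.

(ii) The paper [10] also assumes that $f(\cdot,v)$ is convex and that the whole set $\partial_2^\lambda f(u,u)$ is bounded on bounded sets. We assume neither, and the problems of Theorem 3.3 are not claimed to satisfy them. Both conditions also fail in Example 3.1 of [10].

(iii) Optimality refers only to resolvent evaluations. We make no such claim for subgradients or arithmetic. Full memory requires projections onto polyhedra with a growing number of inequalities.

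We close with two examples.

**Example 3.1.** Let $H_1=H_2=C=\ell^2$, $A=I$, $t=1$, $D_1=0$ and $f(x,y)=x_1y_2-x_2y_1$. For $i\in\mathbb N$, let $B_i$ be the normal cone of $\{x:x_{i+2}\ge1/i\}$. Then $EP(f)=\{z:z_1=z_2=0\}$, and $f(x,z)=f(z,x)=0$ for all $x$ and all $z\in EP(f)$. So paramonotonicity fails, while (A1)–(A4) hold and $f(\cdot,y)$ is weakly continuous. From $u_0=0$, Algorithm 3.1 with either memory rule converges in norm to $(0,0,1,\frac12,\frac13,\dots)$.

**Example 3.2.** In Corollary 3.2(i), take $t=2$ and $\kappa^2=s$. Algorithm 3.1 needs $O(sR^2/\varepsilon^2)$ evaluations. The proof of that corollary shows that, in the worst case, order $sR^2/\varepsilon^2$ evaluations of the resolvents of $D_1,D_2$ are necessary. A method that evaluates each resolvent once per iteration, as the greedy rule of [5, 10] does, therefore needs at least order $s^2R^2/\varepsilon^2$ evaluations in total.

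## 4. Conclusions

Under (A1)–(A4), a common solution of countably many split inclusions and an equilibrium problem can be approximated in norm, with explicit residual bounds and without paramonotonicity. For finite families, in the ranges of Corollary 3.2, the number of resolvent evaluations is optimal up to constant factors. A single paramonotone equilibrium constraint, when required to the same accuracy as the inclusions, removes the savings known for convex feasibility.

We have not determined the randomized count for $N<(\delta/\varepsilon)^4$. The lower bounds use high dimensions, so they also do not settle the counts in a fixed dimension.
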